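# Differentially Private Tomography of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an unknown quantum state from copies, while guaranteeing differential privacy to the owner of each copy. We determine the copy complexity of this problem up to a constant factor in all of its parameters. Learning a $d$-dimensional state of rank at most $r$ to trace-norm error $\epsilon$ with $(\xi,\delta)$-differential privacy takes

$$\Theta\left(\frac{rd}{\epsilon^2}+\frac{r\sqrt{d\cdot\min\{d,\ \ln(e+\xi/\delta)\}}}{\epsilon\,(\xi+\delta)}\right)$$

copies. In particular, pure privacy costs only a constant factor when $\xi\ge\epsilon$. Our algorithm rests on a quantum counterpart of the histogram. This is an entangled measurement whose outcome is an optimal estimate of the state, and moves by at most $2$ in trace norm when one register of an arbitrary input is changed.

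## 1 Introduction

We consider the problem of learning a $d$-dimensional quantum state from as few copies as possible. This task, known as *tomography*, is the quantum version of learning a discrete distribution, and it is a basic problem of quantum learning theory. For states of rank at most $r$, it is known that $\Theta(rd/\epsilon^2)$ copies are necessary and sufficient for error $\epsilon$ in trace norm [OW16, HHJ+17, SSW25]. The optimal algorithms measure all the copies jointly. This is unavoidable: for $r=d$, an algorithm that measures one copy at a time needs $\Omega(d^3/\epsilon^2)$ copies [CHL+23].

When the copies are contributed by different individuals, the published estimate should reveal little about any one of them. Quantum differential privacy [ZY17, AR19] formalizes this by requiring that a change to a single register have little effect on the distribution of the output. For classical distributions, privacy is easy to achieve. The histogram of the sample is an optimal statistic, and one individual barely changes it, so a small amount of noise suffices.

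Quantum data do not come with a histogram, and the two obvious substitutes are expensive. Measuring the copies separately and privatizing the outcomes loses a factor of $d$ at full rank before any noise is added. Running optimal tomography on many batches and privately aggregating the estimates multiplies $rd/\epsilon^2$ by the number of batches. This raises the question of whether a private measurement can retain the full advantage of entanglement.

**Our Contributions** We show that it can, and we find the exact price of privacy. For privacy parameters $\xi,\delta\in[0,1]$, not both zero, let

$$\kappa=\xi+\delta,\qquad L=\min\{d,\ \ln(e+\xi/\delta)\},$$

where $L=d$ if $\delta=0$. For all $d\ge2$, all $1\le r\le d$, and all $\epsilon$ below an absolute constant, the copy complexity of private tomography is

$$\Theta\left(\frac{rd}{\epsilon^2}+\frac{r\sqrt{dL}}{\epsilon\kappa}\right).$$

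The upper bound (Theorem 4.1) guarantees privacy on all inputs, including entangled ones. The lower bound (Theorem 5.1) holds even if privacy is required only on product inputs.

For pure privacy the bound is $\Theta(rd/\epsilon^2+rd/(\epsilon\xi))$. Allowing $\delta>0$ reduces the second term by a factor of up to $\sqrt d$, and the gain disappears once $\delta\le\xi e^{-\Omega(d)}$. This differs from learning a classical distribution on $d$ elements, where the complexity is $\Theta(d/\epsilon^2+d/(\epsilon\kappa))$ for every $\delta$ [DHS15, ASZ21]. To our knowledge, no private algorithm was previously known to attain the non-private rate for general states, even for $\xi=1$ and $\delta=0$. Our results concern the number of copies, and we make no claim about gate complexity.

**Technical Overview** Our algorithm first computes a statistic $X$, which is a $d\times d$ Hermitian matrix, and then adds classical noise to it. To obtain $X$, we prepare an auxiliary "pointer" whose position and momentum are Hermitian matrices. We apply $e^{-iP}$ to each copy, controlled on the momentum $P$, and measure the position.

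The main observation (Section 3) is that each such interaction *moves the pointer by a density matrix*. More precisely, the distributions of the position before and after the interaction can be coupled so that their difference is a density matrix with probability one. This holds whatever the state of the pointer and the registers. The reason is that $P\mapsto e^{-iP}$ is the Fourier transform of a distribution supported on the set of density matrices. Thus $X$ has bounded sensitivity in the worst case, and classical privacy mechanisms apply to it with no loss in their parameters.

It remains to show that $X/n$ is an optimal estimate, where $n$ is the number of copies. A pointer of width $s$ contributes error about $rs\sqrt d/n$ through its initial position. It also contributes error about $\sqrt d/s$, because its momentum rotates all the copies. These balance at $\sqrt{rd/n}$. The difficulty is that the fluctuations of the rotation are too large for a union bound over rank-$r$ test matrices. We avoid this by bounding only the *negative* eigenvalues of the error, one at a time, with rank-one tests. The coupling shows that the total displacement is positive semidefinite with trace $n$, and this controls the positive eigenvalues.

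For the lower bound (Section 5), we show that an accurate learner yields a vector field with large divergence on a family of states. The divergence is a sum of $n$ terms, each determined by a private measurement on a single register. Such a measurement must be private for *every* superposition of two inputs. Testing it on random superpositions bounds each term by $O(\kappa\sqrt{d/L})$. This one argument covers all values of $\delta$.

**Related Work** The bound $O(rd/\epsilon^2)$ for non-private tomography is due to O'Donnell and Wright [OW16]. Haah *et al.* [HHJ+17] proved nearly matching upper and lower bounds, and Scharnhorst, Spilecki and Wright [SSW25] proved the tight lower bound for every rank.

Aaronson and Rothblum [AR19] studied private measurements on many registers, related them to gentle measurements, and applied them to shadow tomography. They noted that their examples of private measurements beyond product measurements were artificial. Our learner is a natural example. See also [ZY17, HRF23] for the general theory. A recent line of work studies estimation when privacy or gentleness is imposed on each copy separately [BJS25, BJS26, NBL26]. The closest to our work is that of Butucea, Johannes and Stein [BJS26], on optimal state estimation with locally gentle measurements. Those measurements act on one copy at a time, so they are subject to the lower bound of [CHL+23].

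Several of our tools have earlier sources. Pointer measurements of non-commuting observables go back to Arthurs and Kelly [AK65]. Related constructions have been used for tomography with a state-preparation unitary [ACGN23] and for shadow tomography [Sin25]. The support property of $e^{-iP}$ is known from the Weyl functional calculus [And69, SW20], and Eckstein and Miller [EM17] express the causal propagation of wave packets through couplings. Our bound on negative eigenvalues uses a smoothing argument in the style of Oliveira [Oli16]. The noise distributions are those of the Gaussian mechanism for matrices [DTTZ14] and the $K$-norm mechanism [HT10], whose trace-norm version was analyzed for covariance estimation in [DN25]. The divergence argument belongs to the family of fingerprinting and score attacks [BUV14, CWZ23, PH25].

## 2 Preliminaries

**Notation and Basic Definitions.** Throughout, $d\ge2$. We write $\mathbb H$ for the real vector space of $d\times d$ Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the associated Lebesgue measure. We write $G$ for a standard Gaussian vector of $\mathbb H$. The set of states (density matrices) is $\mathcal S\subset\mathbb H$. It is compact and convex. Sums and differences of sets are Minkowski sums and differences, so $\mathcal S-\mathcal S=\{\tau-\tau':\tau,\tau'\in\mathcal S\}$.

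The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The norm $\|A\|_{(k)}$ is the sum of the $\min\{k,d\}$ largest singular values of $A$. It is at most $\min\{\|A\|_1,k\|A\|_\infty\}$, and it equals $\|A\|_1$ when $A$ has rank at most $k$. We write $x_+=\max\{x,0\}$. The Fourier transform on $\mathbb H$ is

$$\hat f(P)=(2\pi)^{-d^2/2}\int e^{-i\langle P,x\rangle}f(x)\,dx .$$

**Differential Privacy.** A dataset is an arbitrary state $\omega$ on $(\mathbb C^d)^{\otimes n}$. An algorithm is a measurement (POVM) $\mathcal M$ on this space, and $\mathcal M(\omega)$ denotes its random outcome. Two datasets are *neighbors* if $\operatorname{tr}_j\omega=\operatorname{tr}_j\omega'$ for some register $j$. This includes the case where $\omega'$ is obtained from $\omega$ by applying a channel to one register.

**Definition 2.1.** A measurement $\mathcal M$ is *$(\xi,\delta)$-private* if for all neighbors $\omega,\omega'$ and all events $E$,
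$$\Pr[\mathcal M(\omega)\in E]\le e^{\xi}\Pr[\mathcal M(\omega')\in E]+\delta .$$
It is *$(\xi,\delta)$-private on product states* if this holds whenever the neighbors are both product states.

We call $\mathcal M$ an *$(r,\epsilon)$-learner* if, for every $\rho\in\mathcal S$ of rank at most $r$, its output $\hat\rho\in\mathbb H$ on $\rho^{\otimes n}$ satisfies $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$. The parameters $\xi,\delta,\kappa,L$ are always as in the introduction. The standard facts that we use are collected in Appendix A.

## 3 Private Measurements: Reduction to Classical Privacy

In this section, we define our statistic and state its two properties. The pointer has Hilbert space $L^2(\mathbb H)$. Its initial state is the Gaussian of width $s$,

$$\varphi(x)=(2\pi s^2)^{-d^2/4}\exp\left(-\|x\|_2^2/(4s^2)\right).$$

Thus $|\varphi|^2$ is the density of $sG$. Also, $\hat\varphi(P)$ is proportional to $\exp(-s^2\operatorname{tr}P^2)$, so $|\hat\varphi|^2$ is the density of $G/(2s)$.

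A joint vector of the pointer and the registers is a function $\Psi:\mathbb H\to(\mathbb C^d)^{\otimes n}$. For each register $j$, define the unitary $U_j$ by

$$\widehat{U_j\Psi}(P)=(e^{-iP})_j\,\hat\Psi(P),$$

where the $d\times d$ unitary $e^{-iP}$ acts on register $j$. The unitaries $U_1,\dots,U_n$ commute.

> **Algorithm 1** The quantum histogram
>
> **procedure** Quantum-Histogram$(s)$
> 1. Prepare the pointer in the state $\varphi$ of width $s$.
> 2. For $j=1,\dots,n$, apply $U_j$.
> 3. Measure the position of the pointer, and output the result $X\in\mathbb H$.

Equivalently, $X$ has density $\operatorname{tr}(K_x\,\omega K_x^\dagger)$ on input $\omega$, where the matrix-valued function $x\mapsto K_x$ has Fourier transform

$$\hat K(P)=\hat\varphi(P)\,(e^{-iP})^{\otimes n}.$$

By Plancherel's theorem, $\int K_x^\dagger K_x\,dx=I$. So Algorithm 1 is an ordinary POVM on the $n$ registers.

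### 3.1 Sensitivity of the Quantum Histogram

Since $X$ is random even for a fixed dataset, we express its sensitivity through couplings.

**Theorem 3.1.** *Let $s>0$, and let $X$ be the output of Algorithm 1 on an arbitrary dataset $\omega$.*

1. *There is a coupling in which $X=X_0+n\tau$, where $X_0$ is distributed as $sG$ and $\tau\in\mathcal S$ almost surely.*
2. *If $X'$ is the output on a neighbor of $\omega$, there is a coupling in which $X-X'\in\mathcal S-\mathcal S$ almost surely.*
3. *Let $\mathcal A$ be a classical randomized algorithm on $\mathbb H$ such that $\Pr[\mathcal A(x)\in E]\le e^\xi\Pr[\mathcal A(x')\in E]+\delta$ for all events $E$ whenever $x-x'\in\mathcal S-\mathcal S$. Then the measurement that outputs $\mathcal A(X)$ is $(\xi,\delta)$-private.*

Note that $X_0$ and $\tau$ need not be independent. In the proof, we show that $U_j$ takes a function supported in a set $F$ to a function supported in $F+\mathcal S$. This gives an inequality between projections, which Strassen's theorem converts into a coupling. The details are in Appendix B.

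### 3.2 Accuracy of the Quantum Histogram

With the right width, the same statistic achieves the optimal non-private rate.

**Theorem 3.2.** *Let $\rho\in\mathcal S$ have rank at most $r$, and let $X$ be the output of Algorithm 1 on $\rho^{\otimes n}$ with $s=\sqrt{n/r}$. Then*
$$\mathbf E\,\|X/n-\rho\|_{(2r)}\le45\sqrt{rd/n}.$$

We first compute the moment generating function of $X$ exactly. We deduce that the $k$-th smallest eigenvalue of $X-n\rho$ is at least about $-\sqrt d\,(s+np_k/s)$, where $p_k$ is the $k$-th largest eigenvalue of $\rho$. By part 1 of Theorem 3.1, it is then enough to sum these bounds over $k\le r$. The details are in Appendix C.

## 4 Private Tomography

We now add noise to the quantum histogram and round the result to a state. Every element of $\mathcal S-\mathcal S$ has trace norm at most $2$ and Frobenius norm at most $\sqrt2$. When $\delta$ is not too small, we use the second bound and Gaussian noise. Otherwise, we use the first bound and a matrix analogue of Laplace noise.

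> **Algorithm 2** The private learner
>
> **procedure** Private-Tomography$(r,\xi,\delta)$
> 1. $X\gets$ Quantum-Histogram$(\sqrt{n/r})$.
> 2. If $\delta>0$ and $\ln(e+\xi/\delta)\le d$, let $Z\gets(9\sqrt L/\kappa)\,G$.
> 3. Otherwise, draw $Z\in\mathbb H$ with density proportional to $\exp(-\xi\|Z\|_1/2)$.
> 4. $Y\gets(X+Z)/n$.
> 5. Output a state $\hat\rho$ of rank at most $r$ that minimizes $\|Y-\hat\rho\|_{(2r)}$.

**Theorem 4.1.** *Algorithm 2 is $(\xi,\delta)$-private. On $n$ copies of a state $\rho$ of rank at most $r$, it satisfies*
$$\mathbf E\,\|\hat\rho-\rho\|_1\le90\sqrt{\frac{rd}{n}}+416\,\frac{r\sqrt{dL}}{\kappa n}.$$
*In particular, it is an $(r,\epsilon)$-learner with $n=O\big(rd/\epsilon^2+r\sqrt{dL}/(\epsilon\kappa)\big)$ copies.*

Privacy follows from Theorem 3.1 and the classical guarantees of the two noise distributions. For accuracy, we show that the noise has operator norm $O(\sqrt{dL}/\kappa)$ in both cases. The rounding step pays for only $2r$ of its eigenvalues. The details are in Appendix D.

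## 5 Lower Bound for Private Tomography

Finally, we show that Algorithm 2 is optimal up to a constant factor.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for all $1\le r\le d$ and $0<\epsilon\le1/2500$. If an $(r,\epsilon)$-learner on $n$ copies is $(\xi,\delta)$-private on product states, then*
$$n\ge c\left(\frac{rd}{\epsilon^2}+\frac{r\sqrt{dL}}{\epsilon\kappa}\right).$$

The hard instances are small random rotations of a normalized projection. The learner must respond to a rotation in each of $\Omega(rd)$ directions. The response due to one register is governed by the off-diagonal entries of the measurement induced on that register, and we show that privacy forces these entries to be small. The first term is the known non-private bound [SSW25]. We include a proof of it because it takes only a few more lines. The details are in Appendix E.

## A General Techniques in Analysis and Probability

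**Lemma A.1** (Paley–Wiener–Schwartz, Theorem 7.3.1 in [Hör90]). *Let $C\subset\mathbb R^N$ be compact and convex. Let $f$ be an entire function on $\mathbb C^N$ such that $|f(p+ib)|\le\exp(\max_{x\in C}\langle b,x\rangle)$ for all $p,b\in\mathbb R^N$. Then there is a distribution $T$ supported in $C$ with $f(p)=T(e^{-i\langle p,\cdot\rangle})$.*

In this situation, multiplying the Fourier transform of a smooth, compactly supported function by $f$ is the same as convolving the function with $T$.

**Lemma A.2** (Theorem 11 in [Str65]). *Let $X,X'$ be random vectors in $\mathbb R^N$, and let $C$ be compact. If $\Pr[X\in F]\le\Pr[X'\in F-C]$ for every closed set $F$, then there is a coupling in which $X-X'\in C$ almost surely.*

**Lemma A.3.** *We have $\mathbf E\|G\|_\infty\le3\sqrt d$, and $\mathbf E\,e^{a\|G\|_\infty}\le\exp(3a\sqrt d+a^2/2)$ for all $a\ge0$.*

**Proof:** The map $R\mapsto\frac{1+i}2R+\frac{1-i}2R^T$ is an isometry from $\mathbb R^{d\times d}$ onto $\mathbb H$. It increases the operator norm by a factor of at most $\sqrt2$. A real matrix with independent standard Gaussian entries has expected operator norm at most $2\sqrt d$ [DS01], which gives the first claim. The second is Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|_\infty$. $\Box$

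We use two more elementary facts. First, for $P,B\in\mathbb H$ and $t\ge0$,

$$\big\|e^{t(-iP+B)}\big\|_\infty\le e^{t\lambda_{\max}(B)}.\tag{1}$$

Indeed, $v_t=e^{t(-iP+B)}v$ satisfies $\frac{d}{dt}\|v_t\|^2=2\langle v_t,Bv_t\rangle$. Second, if $u$ is a uniformly random unit vector of $\mathbb C^m$ and $v$ is a fixed unit vector, then

$$\Pr\big[|\langle u,v\rangle|^2\ge x\big]=(1-x)^{m-1}\qquad(0\le x<1),\tag{2}$$

and the phase of $\langle u,v\rangle$ is uniform and independent of its modulus.

## B Proof of Theorem 3.1

For a closed set $F\subseteq\mathbb H$, let $\mathbf 1_F$ be the projection onto the functions $\Psi$ that vanish almost everywhere outside $F$. The sets $F\pm\mathcal S$ are closed, because $\mathcal S$ is compact. We begin with the support property.

**Lemma B.1.** *For every register $j$ and every closed set $F$,*
$$U_j^\dagger\mathbf 1_FU_j\preceq\mathbf 1_{F-\mathcal S}\qquad\text{and}\qquad\mathbf 1_F\preceq U_j^\dagger\mathbf 1_{F+\mathcal S}U_j .$$

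**Proof:** Each entry of $e^{-iP}$ extends to an entire function on $\mathbb H+i\mathbb H$. By (1),

$$\big\|e^{-i(P+iB)}\big\|_\infty\le e^{\lambda_{\max}(B)}=\exp\Big(\max_{\tau\in\mathcal S}\langle B,\tau\rangle\Big).$$

By Lemma A.1, $U_j$ acts on smooth, compactly supported functions by convolution with a matrix of distributions supported in $\mathcal S$. For such a function $\Psi$, the support of $U_j\Psi$ therefore lies in $\operatorname{supp}\Psi+\mathcal S$.

Now let $\Psi$ be any vector in the range of $\mathbf 1_F$, and let $\eta>0$. By truncation and mollification, $\Psi$ is an $L^2$ limit of smooth, compactly supported functions whose supports lie within distance $\eta$ of $F$. Hence $U_j\Psi$ vanishes almost everywhere at distance more than $\eta$ from $F+\mathcal S$. Letting $\eta\to0$, we see that $U_j$ maps the range of $\mathbf 1_F$ into the range of $\mathbf 1_{F+\mathcal S}$. That is, $U_j\mathbf 1_FU_j^\dagger\preceq\mathbf 1_{F+\mathcal S}$, which is equivalent to the second inequality.

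The multiplier of $U_j^\dagger$ is $e^{iP}$, and $\|e^{i(P+iB)}\|_\infty\le e^{\lambda_{\max}(-B)}$. The same argument with $-\mathcal S$ in place of $\mathcal S$ gives the first inequality. $\Box$

**Proof of Part 1:** Let $U=U_n\cdots U_1$. By convexity, the sum of $n$ copies of $\mathcal S$ is $n\mathcal S$. Applying Lemma B.1 $n$ times gives $U^\dagger\mathbf 1_FU\preceq\mathbf 1_{F-n\mathcal S}$. Taking expectations in the initial state, we get $\Pr[X\in F]\le\Pr[sG\in F-n\mathcal S]$. The claim follows from Lemma A.2.

**Proof of Part 2:** Suppose that $\operatorname{tr}_j\omega=\operatorname{tr}_j\omega'$. Let $X^-$ be the output of Algorithm 1 when $U_j$ is omitted. This modified algorithm never acts on register $j$, so $X^-$ has the same law on $\omega$ and on $\omega'$.

Since the unitaries commute, we may assume that Algorithm 1 applies $U_j$ last. We use the first inequality of Lemma B.1 on input $\omega$, and the second on input $\omega'$ with the closed set $F-\mathcal S$. This gives

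$$\Pr[X\in F]\le\Pr[X^-\in F-\mathcal S]\le\Pr[X'\in F-\mathcal S+\mathcal S].$$

The claim follows from Lemma A.2 with $C=\mathcal S-\mathcal S$.

**Proof of Part 3:** Fix an event $E$, and let $f(x)=\Pr[\mathcal A(x)\in E]$. Under the coupling of part 2, we have $f(X)\le e^\xi f(X')+\delta$ almost surely. Taking expectations completes the proof. $\Box$

## C Proof of Theorem 3.2

In this appendix, $P$ is distributed as $G/(2s)$. We start with the moment generating function.

**Lemma C.1.** *On input $\rho^{\otimes n}$, for every $Q\in\mathbb H$,*
$$\mathbf E\,e^{\langle Q,X\rangle}=e^{s^2\|Q\|_2^2/2}\;\mathbf E_P\big[h(P,Q)^n\big],\qquad h(P,Q)=\operatorname{tr}\big(e^{-iP+Q/2}\rho\,e^{iP+Q/2}\big).$$

**Proof:** The function $\hat K$ extends to an entire function on $\mathbb H+i\mathbb H$, with

$$\hat K(P+iB)=\hat\varphi(P+iB)\,(e^{-iP+B})^{\otimes n},\qquad|\hat\varphi(P+iB)|^2=|\hat\varphi(P)|^2e^{2s^2\|B\|_2^2}.$$

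By (1), it has Gaussian decay in $P$, uniformly over bounded $B$. We may therefore shift the contour in the Fourier inversion formula. This shows that $x\mapsto e^{\langle B,x\rangle}K_x$ has Fourier transform $P\mapsto\hat K(P+iB)$. Taking $B=Q/2$ and applying Plancherel's theorem, we get

$$\mathbf E\,e^{\langle Q,X\rangle}=\int\big\|e^{\langle Q,x\rangle/2}K_x\sqrt\rho^{\,\otimes n}\big\|_2^2\,dx=\int\big\|\hat K(P+iQ/2)\sqrt\rho^{\,\otimes n}\big\|_2^2\,dP .$$

The last integrand equals $e^{s^2\|Q\|_2^2/2}\,|\hat\varphi(P)|^2\,h(P,Q)^n$. $\Box$

Let $W_t=e^{t(-iP+Q/2)}$. Differentiating $\operatorname{tr}(W_t\rho W_t^\dagger)$ in $t$ gives

$$h(P,Q)=1+\int_0^1\operatorname{tr}\big(Q\,W_t\rho W_t^\dagger\big)\,dt.\tag{3}$$

We use this identity first to compute the mean of $X$, and then to bound its lower tail.

**Lemma C.2.** *We have $\mathbf E X=n\big((1-q)\rho+qI/d\big)$ for some $0\le q\le3\sqrt d/(2s)$.*

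**Proof:** Let $\rho_P=\int_0^1e^{-itP}\rho\,e^{itP}dt$. As $Q\to0$, Duhamel's formula and (1) give $\|W_t-e^{-itP}\|_\infty=O(\|Q\|_\infty)$, uniformly in $P$ and $t\in[0,1]$. By (3), $h(P,Q)=1+\langle Q,\rho_P\rangle+O(\|Q\|_\infty^2)$. Differentiating Lemma C.1 at $Q=0$ gives $\mathbf EX=n\,\mathbf E_P\rho_P$.

The law of $P$ is invariant under unitary conjugation, so the channel $\rho\mapsto\mathbf E_P\rho_P$ commutes with all unitary conjugations. It is therefore a depolarizing channel $\rho\mapsto(1-q)\rho+qI/d$, with $q\ge0$. For every state $\rho$, we have $\|\rho_P-\rho\|_1\le\int_0^12t\|P\|_\infty dt=\|P\|_\infty$. Applying this to a pure state gives $q\le2q(1-1/d)\le\mathbf E\|P\|_\infty$. Lemma A.3 completes the proof. $\Box$

Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\rho$, with orthonormal eigenvectors $e_1,\dots,e_d$. Define

$$\Delta=X-n\rho,\qquad V_k=\operatorname{span}(e_k,\dots,e_d),\qquad\sigma_k=s+\frac{np_k}{2s},\qquad\lambda_k=\frac{\sqrt d}{\sigma_k}.$$

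**Lemma C.3.** *For every unit vector $v\in V_k$, we have $\mathbf E\exp(-\lambda_k\langle v,\Delta v\rangle)\le e^{7d/2}$.*

**Proof:** Write $\lambda=\lambda_k$, and take $Q=-\lambda vv^\dagger$. By (1), $W_t$ is a contraction for $t\ge0$. Hence $z_t=W_t^\dagger v-v$ has norm at most $t(\|P\|_\infty+\lambda/2)$. Since $\rho\succeq0$ and $\|\rho v\|\le p_k$,

$$\langle v,W_t\rho W_t^\dagger v\rangle=\langle v+z_t,\rho(v+z_t)\rangle\ge\langle v,\rho v\rangle-2p_k\,t\,(\|P\|_\infty+\lambda/2).$$

Substituting into (3), we obtain

$$0\le h(P,Q)\le1-\lambda\langle v,\rho v\rangle+\lambda p_k\|P\|_\infty+\lambda^2p_k/2 .$$

Now we use $h^n\le e^{n(h-1)}$, Lemma C.1 and Lemma A.3:

$$\begin{aligned}\mathbf E\,e^{-\lambda\langle v,\Delta v\rangle}&\le\exp\Big(\frac{\lambda^2(s^2+np_k)}2\Big)\,\mathbf E\exp\Big(\frac{\lambda np_k}{2s}\|G\|_\infty\Big)\\&\le\exp\Big(\frac{\lambda^2}2\Big(s^2+np_k+\frac{n^2p_k^2}{4s^2}\Big)+3\sqrt d\,\lambda\,\frac{np_k}{2s}\Big)\\&\le\exp\big(\lambda^2\sigma_k^2/2+3\sqrt d\,\lambda\sigma_k\big)=e^{7d/2}.\qquad\Box\end{aligned}$$

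Next, we pass from a fixed vector to the worst one. Let $\ell_k$ be the minimum of $\langle v,\Delta v\rangle$ over unit vectors $v\in V_k$.

**Lemma C.4.** *We have $\mathbf E(-\ell_k)_+\le10\,\sigma_k\sqrt d+nq/d$.*

**Proof:** Let $m=\dim V_k$, let $\Pi$ be the projection onto $V_k$, and let $u$ be a uniformly random unit vector of $V_k$. Define two functions of $X$:

$$T=\frac{\operatorname{tr}(\Pi\Delta)}m,\qquad R=\frac1{\lambda_k}\ln\Big(1+\mathbf E_u\,e^{-\lambda_k\langle u,\Delta u\rangle}\Big).$$

By Lemma C.2, $\mathbf ET\le nq/d$. By Jensen's inequality and Lemma C.3,
$$\mathbf ER\le\lambda_k^{-1}\ln(1+e^{7d/2})\le4d/\lambda_k=4\sigma_k\sqrt d .$$
Clearly $R\ge0$. Since $\mathbf E_u\langle u,\Delta u\rangle=T$, Jensen's inequality also gives $R+T\ge0$.

Fix $X$, and let $v$ attain $\ell_k$. By (2), the event $\mathcal C=\{|\langle u,v\rangle|^2\ge1/2\}$ has probability $2^{-(m-1)}\ge e^{-d}$. Also by (2), the conditional law of $2|\langle u,v\rangle|^2-1$ given $\mathcal C$ is the unconditional law of $|\langle u,v\rangle|^2$. Hence $\mathbf E[|\langle u,v\rangle|^2\mid\mathcal C]=\frac12+\frac1{2m}$. The matrix $\mathbf E[uu^\dagger\mid\mathcal C]$ has trace one and commutes with all unitaries of $V_k$ that fix $v$. It follows that

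$$\mathbf E[uu^\dagger\mid\mathcal C]=\frac12vv^\dagger+\frac1{2m}\Pi .$$

Restricting to $\mathcal C$ and applying Jensen's inequality, we get

$$\mathbf E_u\,e^{-\lambda_k\langle u,\Delta u\rangle}\ge e^{-d}\exp\big(-\lambda_k(\ell_k+T)/2\big).$$

Therefore $-\ell_k\le2R+T+2\sigma_k\sqrt d$. The right-hand side is nonnegative, so it also bounds $(-\ell_k)_+$. Taking expectations proves the lemma. $\Box$

We now complete the proof of the theorem. Write $X=X_0+n\tau$ as in part 1 of Theorem 3.1, so that $n(\tau-\rho)=\Delta-X_0$. This matrix has trace zero. It has at most $r$ negative eigenvalues, because $\tau\succeq0$ and $\rho$ has rank at most $r$. Since $V_k$ has codimension $k-1$, the Courant–Fischer theorem shows that its $k$-th smallest eigenvalue is at least $\ell_k-\|X_0\|_\infty$. Hence

$$n\|\tau-\rho\|_1\le2\sum_{k=1}^r(-\ell_k)_++2r\|X_0\|_\infty ,$$

and so

$$\|\Delta\|_{(2r)}\le n\|\tau-\rho\|_1+2r\|X_0\|_\infty\le2\sum_{k=1}^r(-\ell_k)_++4r\|X_0\|_\infty .$$

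For $s=\sqrt{n/r}$, we have

$$\sum_{k=1}^r\sigma_k=rs+\frac n{2s}=\frac32\sqrt{nr},\qquad r\cdot\frac{nq}d\le nq\le\frac32\sqrt{nrd},\qquad r\,\mathbf E\|X_0\|_\infty\le3\sqrt{nrd}.$$

By Lemma C.4, $\mathbf E\|\Delta\|_{(2r)}\le(30+3+12)\sqrt{nrd}$. Dividing by $n$ proves the theorem. $\Box$

## D Proof of Theorem 4.1

We first establish the properties of the two noise distributions. Bounds of this kind are known [DTTZ14, HT10, DN25]. We give short proofs of the exact forms that we need.

**Lemma D.1.** *Suppose that Algorithm 2 uses step 2. Then $x\mapsto x+Z$ satisfies the hypothesis of part 3 of Theorem 3.1, and $\mathbf E\|Z\|_\infty\le27\sqrt{dL}/\kappa$.*

**Proof:** In this case $L=\ln(e+\xi/\delta)\ge1$. The norm bound is Lemma A.3.

Let $x\ne x'$ with $x-x'\in\mathcal S-\mathcal S$, and put $\mu=\kappa\|x-x'\|_2/(9\sqrt L)\le\kappa/(6\sqrt L)$. Under the law of $x+Z$, its log-likelihood ratio against $x'+Z$ is distributed as $\Lambda=\mu g+\mu^2/2$, where $g$ is a standard normal variable. Thus for every event $E$,

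$$\Pr[x+Z\in E]-e^\xi\Pr[x'+Z\in E]\le\mathbf E(1-e^{\xi-\Lambda})_+\le\mathbf E(\Lambda-\xi)_+ .$$

**Case 1:** Suppose $\delta\ge\xi$. Then $\mu\le\delta/3$, and $\mathbf E(\Lambda-\xi)_+\le\mu/\sqrt{2\pi}+\mu^2/2\le\delta$.

**Case 2:** Suppose $\delta<\xi$. Then $\mu\le\xi/(3\sqrt L)$, and in particular $\mu^2/2\le\xi/2$. Since $\mathbf E(g-t)_+\le e^{-t^2/2}$ for $t\ge0$,

$$\mathbf E(\Lambda-\xi)_+\le\mu\,\mathbf E\Big(g-\frac{\xi}{2\mu}\Big)_+\le\mu\,e^{-\xi^2/(8\mu^2)}\le\xi e^{-L}\le\delta.\qquad\Box$$

**Lemma D.2.** *Suppose that Algorithm 2 uses step 3. Then $x\mapsto x+Z$ satisfies the hypothesis of part 3 of Theorem 3.1, and $\mathbf E\|Z\|_\infty\le104\sqrt{dL}/\kappa$.*

**Proof:** In this case $L=d$. Either $\delta=0$ or $\xi/\delta>e^2-e$, so $\kappa\le2\xi$. A shift of trace norm at most $2$ changes the density of $Z$ by a factor of at most $e^\xi$, which proves the first claim.

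For the second claim, it suffices to show that $\mathbf E\|Z_1\|_\infty\le26d$, where $Z_1=\xi Z/2$. By the Weyl integration formula, the unordered eigenvalues $z_1,\dots,z_d$ of $Z_1$ have density proportional to $\prod_{a<b}(z_a-z_b)^2\prod_ae^{-|z_a|}$. Given $z_2,\dots,z_d$, the density of $z_1$ is therefore proportional to $f(z)^2e^{-|z|}$, where $f(z)=\prod_{b\ge2}(z-z_b)$.

Let $y$ be uniform on $[-d,d]$. We claim that for $|z|\ge d$ and every real $a$,

$$|z-a|\le\frac{9|z|}d\exp\big(\mathbf E\ln|y-a|\big).$$

If $|a|\le2d$, then $|z-a|\le3|z|$ and $\mathbf E\ln|y-a|\ge\mathbf E\ln|y|=\ln(d/e)$. If $|a|>2d$, then $|z-a|\le3|z||a|/(2d)$ and $|y-a|\ge|a|/2$. The claim follows in both cases.

Multiplying over the roots of $f$ and using Jensen's inequality, we get $f(z)^2\le(9|z|/d)^{2d}\,\mathbf Ef(y)^2$ for $|z|\ge d$. On the other hand, $\int f(z)^2e^{-|z|}dz\ge2d\,e^{-d}\,\mathbf Ef(y)^2$. So at a point with $|z|=td$ and $t\ge25$, the density of $z_1$ is at most

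$$\frac1{2d}\big(81e\,t^2e^{-t}\big)^d\le\frac{e^{-|z|/2}}{2d}.$$

Hence $\mathbf E\|Z_1\|_\infty\le25d+d\,\mathbf E(|z_1|-25d)_+\le25d+4e^{-25d/2}\le26d$. $\Box$

**Proof of Correctness:** The state $\rho$ is a candidate in step 5, and $\hat\rho-\rho$ has rank at most $2r$. Therefore

$$\|\hat\rho-\rho\|_1=\|\hat\rho-\rho\|_{(2r)}\le2\|Y-\rho\|_{(2r)}\le2\|X/n-\rho\|_{(2r)}+\frac{4r}n\|Z\|_\infty .$$

The bound on the expected error follows from Theorem 3.2 and Lemmas D.1 and D.2. For the stated number of copies, this bound is at most $\epsilon/3$. Markov's inequality then gives success probability at least $2/3$.

**Proof of Privacy Guarantee:** By Lemmas D.1 and D.2 and part 3 of Theorem 3.1, the measurement that outputs $X+Z$ is $(\xi,\delta)$-private. Ties in step 5 are broken by a fixed measurable rule, so $\hat\rho$ is a function of $X+Z$. Hence Algorithm 2 is $(\xi,\delta)$-private. $\Box$

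## E Proof of Theorem 5.1

We begin with a lemma on private measurements of one register. Any POVM on $\mathbb C^d$ can be written as $M_y\,d\nu(y)$, where $\nu$ is a finite measure (for example, the trace of the POVM), $M_y\succeq0$, and $\int M_y\,d\nu=I$.

**Lemma E.1.** *Let $M_y\,d\nu(y)$ be a POVM on $\mathbb C^d$ that satisfies the inequality of Definition 2.1 for every pair of input states. Then for every unit vector $u$,*
$$\int\big\|(I-uu^\dagger)M_yu\big\|\,d\nu(y)\le24\,\kappa\sqrt{d/L}.$$

**Proof:** Privacy implies that for all unit vectors $\psi,\psi'$,

$$\int\big(\langle\psi,M_y\psi\rangle-e^\xi\langle\psi',M_y\psi'\rangle\big)_+d\nu\le\delta.\tag{4}$$

Let $z_y=(I-uu^\dagger)M_yu$, and fix a unit vector $v\perp u$. Put

$$b_y=\langle u,M_yu\rangle,\qquad c_y=\langle v,M_yv\rangle,\qquad D_y=\frac{b_y+c_y}2,\qquad R_y=\operatorname{Re}\langle v,z_y\rangle .$$

The vectors $\psi_\pm=(u\pm v)/\sqrt2$ satisfy $\langle\psi_\pm,M_y\psi_\pm\rangle=D_y\pm R_y$. Moreover,

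$$(D_y+R_y)-e^\xi(D_y-R_y)=(1+e^\xi)\big(R_y-\tanh(\xi/2)D_y\big).$$

So (4) gives $\int(R_y-\xi D_y/2)_+\,d\nu\le\delta/2$. Since $\xi\le1$, we have $D_y\le2b_y+\frac12(c_y-e^\xi b_y)_+$. Applying (4) to the pair $v,u$, we conclude that

$$\int\big(\operatorname{Re}\langle v,z_y\rangle-\xi b_y\big)_+d\nu\le\frac\delta2+\frac{\xi\delta}4\le\delta.\tag{5}$$

Now let $v$ be a uniformly random unit vector of $u^\perp$, and let $x=L/(2d)\le1/2$. A uniform phase has real part at least $1/2$ with probability $1/3$. By (2), for every $y$,

$$\Pr_v\Big[\operatorname{Re}\langle v,z_y\rangle\ge\frac{\sqrt x}2\|z_y\|\Big]\ge\frac13(1-x)^{d-2}\ge\frac13e^{-2xd}=\frac13e^{-L}.$$

Averaging (5) over $v$ therefore gives

$$\int\Big(\frac{\sqrt x}2\|z_y\|-\xi b_y\Big)_+d\nu\le3\delta e^L\le3(e\delta+\xi).$$

Since $\int b_y\,d\nu=1$, we obtain

$$\int\|z_y\|\,d\nu\le2\sqrt{2d/L}\,(4\xi+3e\delta)\le24\,\kappa\sqrt{d/L}.\qquad\Box$$

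**The Hard Instances.** Let $k=\min\{r,\lfloor d/2\rfloor\}$ and $m=d-k$. Then $k\le m$ and $km\ge rd/6$. For $\theta\in\mathbb R^{m\times k}$, define the real antisymmetric matrix

$$A_\theta=\begin{pmatrix}0&-\theta^T\\ \theta&0\end{pmatrix}.$$

Let $u_1,\dots,u_k$ be the first $k$ columns of the orthogonal matrix $e^{A_\theta}$, and let $\rho_\theta=\frac1k\sum_{l}u_lu_l^T$. This state has rank $k\le r$.

Given the output $\hat\rho$ of the learner, let $\hat\theta$ be the entrywise real part of the lower-left $m\times k$ block of $k\hat\rho$. Let $w\in\mathbb R^{m\times k}$ be the partial isometry in the polar decomposition of $\hat\theta$. Thus $\|w\|_\infty\le1$ and $\langle w,\hat\theta\rangle=\|\hat\theta\|_1$, where $\langle w,\theta\rangle=\operatorname{tr}(w^T\theta)$. We regard $w$ as the outcome of the measurement, which remains private on product states.

Let $g(\theta)$ be the expectation of $w$ on input $\rho_\theta^{\otimes n}$. For each of the $mk$ entries $\alpha$, we have $g_\alpha(\theta)=\operatorname{tr}(O_\alpha\rho_\theta^{\otimes n})$, where $O_\alpha=\int w_\alpha\,\mathcal M(dw)$. In particular, $g$ is smooth and bounded, and it has bounded first derivatives.

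**Lemma E.2.** *There is a point $\theta$ at which $\operatorname{div}g(\theta)=\sum_\alpha\partial_\alpha g_\alpha(\theta)\ge km/(576\,\epsilon)$.*

**Proof:** Let $\theta=\sum_l\gamma_la_lb_l^T$ be a singular value decomposition. The matrix $e^{A_\theta}$ rotates $b_l\in\mathbb R^k$ toward $a_l\in\mathbb R^m$ by the angle $\gamma_l$. So the lower-left block of $k\rho_\theta$ is $\sum_l\sin\gamma_l\cos\gamma_l\,a_lb_l^T$.

We have $|\gamma-\sin\gamma\cos\gamma|\le\gamma^2$ for all $\gamma\ge0$. Taking a block or a real part does not increase the trace norm. Hence, whenever the learner succeeds,

$$\|\hat\theta-\theta\|_1\le k\epsilon+\|\theta\|_2^2 .$$

We always have $\langle w,\theta\rangle\ge\|\theta\|_1-2\|\hat\theta-\theta\|_1$ and $\langle w,\theta\rangle\ge-\|\theta\|_1$. We use the first bound on success and the second on failure. This gives, for every $\theta$,

$$\langle g(\theta),\theta\rangle\ge\frac13\|\theta\|_1-2k\epsilon-2\|\theta\|_2^2.\tag{6}$$

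Let $\eta=48\epsilon\le1/48$, and let $\theta$ have independent $N(0,\eta^2/m)$ entries. Then

$$\mathbf E\sum_l\gamma_l^2=k\eta^2,\qquad\mathbf E\sum_l\gamma_l^4=\frac{\eta^4}{m^2}\,mk(m+k+1)\le3k\eta^4 .$$

By Hölder's inequality, $\mathbf E\|\theta\|_1\ge(k\eta^2)^{3/2}/(3k\eta^4)^{1/2}\ge k\eta/2$. So (6) gives

$$\mathbf E\langle g(\theta),\theta\rangle\ge k\eta\Big(\frac16-\frac1{24}-\frac1{24}\Big)=\frac{k\eta}{12}.$$

By Gaussian integration by parts, $\mathbf E\operatorname{div}g(\theta)=(m/\eta^2)\,\mathbf E\langle g(\theta),\theta\rangle\ge km/(12\eta)$. Some point $\theta$ attains at least this value. $\Box$

Fix the point $\theta$ of Lemma E.2. We bound $\operatorname{div}g(\theta)$ from above in two ways. The derivative of $u_l$ in a direction $w\in\mathbb R^{m\times k}$ is $B_wu_l$, where

$$B_w=\int_0^1e^{tA_\theta}A_w\,e^{-tA_\theta}\,dt .$$

The matrix $B_w$ is real and antisymmetric, so $B_wu_l\perp u_l$. It satisfies $\|B_w\|_\infty\le\|w\|_\infty$ and $\|B_w\|_2\le\sqrt2\|w\|_2$.

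**The Privacy Term.** For each register $j$, let $M^{(j)}_w\,d\nu_j(w)$ be the POVM on $\mathbb C^d$ obtained by placing the input in register $j$ and $\rho_\theta$ in all the other registers. Privacy on product states implies that this POVM satisfies the hypothesis of Lemma E.1. By the product rule and the identity $\sum_\alpha w_\alpha\partial_\alpha\rho_\theta=\partial_w\rho_\theta$,

$$\operatorname{div}g(\theta)=\sum_{j=1}^n\int\operatorname{tr}\big(M^{(j)}_w\,\partial_w\rho_\theta\big)\,d\nu_j(w)=\sum_{j=1}^n\frac2k\sum_{l=1}^k\int\operatorname{Re}\big\langle B_wu_l,\,M^{(j)}_wu_l\big\rangle\,d\nu_j(w).$$

The vector $B_wu_l$ is orthogonal to $u_l$ and has norm at most $1$. So the last integrand is at most $\|(I-u_lu_l^\dagger)M^{(j)}_wu_l\|$. Lemmas E.1 and E.2 now give

$$\frac{km}{576\,\epsilon}\le48\,n\kappa\sqrt{d/L}.$$

Since $km\ge rd/6$, we conclude that $n=\Omega\big(r\sqrt{dL}/(\epsilon\kappa)\big)$.

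**The Non-Private Term.** Let $f_1,\dots,f_k$ be the standard basis of $\mathbb R^k$. The real unit vector $\psi=k^{-1/2}\sum_lu_l\otimes f_l$ purifies $\rho_\theta$. For each entry $\alpha$, the derivative $\partial_\alpha\psi$ is orthogonal to $\psi$, and the Frobenius bound on $B_w$ gives $\|\partial_\alpha\psi\|^2\le2/k$. Hence $\Psi=\psi^{\otimes n}$ satisfies $\|\partial_\alpha\Psi\|^2\le2n/k$.

For any POVM, $O_\alpha^2\preceq\int w_\alpha^2\,\mathcal M(dw)$. Therefore

$$\partial_\alpha g_\alpha(\theta)=2\operatorname{Re}\langle\partial_\alpha\Psi,(O_\alpha\otimes I)\Psi\rangle\le2\sqrt{2n/k}\,\sqrt{\mathbf E\,w_\alpha^2}.$$

We sum over the $mk$ entries, and use the Cauchy–Schwarz inequality and $\|w\|_2^2\le k$. This gives $\operatorname{div}g(\theta)\le\sqrt{8nmk}$. By Lemma E.2, $n=\Omega(km/\epsilon^2)=\Omega(rd/\epsilon^2)$.

Averaging the two lower bounds proves the theorem. $\Box$
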